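\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\emp}{\varnothing}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

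\begin{document}

\title{Qualified Sums, Flat Convex Functions,\\
and the Stable Range of an Average\\ of Firmly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Moffat and Wang showed that, in a Euclidean space, the range of an
average of firmly nonexpansive mappings has the same closure and relative
interior as the average of the ranges. This leaves the boundary undecided, and
in a Hilbert space the relative interior may be empty. We determine, in every
real Hilbert space, exactly which points stay in the range of the average when
the mappings are perturbed without shrinking their ranges or changing the
closures of their ranges. These points form an explicit set that depends only
on the ranges. As consequences, near equality becomes equality when the
closures of the ranges are polyhedra in general position, and we characterize
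the stable existence of fixed points of an average. The results carry over to
the resolvent average.
\end{abstract}

\section{Overview}

In what follows,
\begin{equation}
\text{$X$ is a real Hilbert space with closed unit ball $\BB$,}
\end{equation}
$I=\{1,\ldots,m\}$, and $(\lambda_i)_{i\in I}$ are strictly positive weights
that add up to $1$.

Let $T=\sum_{i\in I}\lambda_iT_i$, where $T_i\colon X\to X$ is firmly
nonexpansive with range $R_i$. For Euclidean $X$, the main theorem of Bauschke,
Moffat and Wang \cite{BMW} places $\ran T$ between $\sum_{i\in I}\lambda_iR_i$
and its relative interior. We enlarge the inner bound to an explicit set
$Q(R_1,\ldots,R_m)$, and we prove that this set is precisely the part of
$\ran T$ that survives perturbation (Theorem~\ref{t:main}). The set $Q$ is the
subject of Section~\ref{s:sets}. Section~\ref{s:flat} constructs the convex
functions that are used to remove all other points from the range. The main
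results, and a comparison with earlier work, are in Section~\ref{s:firm}.
Unexplained notation and standard facts can be found in \cite{BC}.

\section{Qualified Sums}
\label{s:sets}

For $C\subseteq X$, we write $\ri C$ for the interior of $C$ relative to its
\emph{closed} affine hull, $\sigma_C$ for its support function, and $d_C$ for
its distance function. Whether or not $C$ is convex, its \emph{normal cone} at
$y\in C$ is
\[
N_C(y)=\menge{u\in X}{(\forall c\in C)\ \scal{u}{c-y}\leq 0}.
\]
The polar cone $N_C^\ominus(y)$ is the \emph{tangent cone}. An empty sum of
sets is $\{0\}$.

\begin{definition}[qualified sum]
Let $(R_i)_{i\in I}$ be subsets of $X$. A family
$(y_i)_{i\in I}\in\prod_{i\in I}R_i$ is \emph{qualified} if there is a possibly
empty set $J\subseteq I$ such that
\begin{equation}\tag{Q1}\label{Q1}
\sum_{j\in J}\lambda_jy_j\in\ri\sum_{j\in J}\lambda_jR_j
\end{equation}
and
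\begin{equation}\tag{Q2}\label{Q2}
\bigcap_{i\in I}\big(a_i+N_{R_i}(y_i)\big)\neq\emp
\quad\text{for every $(a_i)_{i\in I}\in X^m$ that vanishes on $J$.}
\end{equation}
The \emph{qualified sum} $Q(R_1,\ldots,R_m)$ consists of the points
$\sum_{i\in I}\lambda_iy_i$ with $(y_i)_{i\in I}$ qualified.
\end{definition}

Condition \eqref{Q1} is an interiority condition of the kind used by Attouch
and Br\'ezis \cite{AB}, while \eqref{Q2} is a transversality condition. The
choice $J=I$ gives
\begin{equation}\label{e:between}
\ri\sum_{i\in I}\lambda_iR_i\subseteq Q(R_1,\ldots,R_m)
\subseteq\sum_{i\in I}\lambda_iR_i.
\end{equation}
Normal cones and closed affine hulls depend only on closures; hence
\begin{equation}\label{e:mono}
(\forall i\in I)\ R_i\subseteq R_i'\subseteq\overline{R_i}
\quad\Rightarrow\quad Q(R_1,\ldots,R_m)\subseteq Q(R_1',\ldots,R_m').
\end{equation}

\begin{example}
If $m=2$ and $J\neq I$, then \eqref{Q2} reads $N_{R_1}(y_1)-N_{R_2}(y_2)=X$.
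Thus $Q(R_1,R_2)$ is the union of $\ri(\lambda_1R_1+\lambda_2R_2)$ and
\[
\menge{\lambda_1y_1+\lambda_2y_2}
{y_1\in R_1,\ y_2\in R_2,\ N_{R_1}(y_1)-N_{R_2}(y_2)=X}.
\]
For $m=3$, intermediate sets $J$ matter. In $\RR^2$, let
$R_1=R_2=\RR\times\{0\}$ and let $R_3$ be the epigraph of $|\cdot|$. Then
$(0,0,0)$ is qualified with $J=\{1,2\}$, but not with $J=\emp$ or $J=I$.
\end{example}

In finite dimensions, a set is \emph{nearly convex} if it lies between a convex
set and the closure of that set.

\begin{fact}[Bauschke--Moffat--Wang]\label{f:near}
{\rm(See \cite[Lemmas~2.7 and~2.13]{BMW}.)}
Suppose that $\dim X<\infty$, that each $R_i$ is nearly convex, and that
$J\subseteq I$. Then $\overline{R_i}$ is convex, $\ri\overline{R_i}=\ri R_i$,
and $\sum_{j\in J}\lambda_jR_j$ is nearly convex with relative interior
$\sum_{j\in J}\lambda_j\ri R_j$.
\end{fact}

\begin{proposition}[tangent cone test]\label{p:test}
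Suppose that $\dim X<\infty$ and that each $R_i$ is nearly convex. Then
$y\in Q(R_1,\ldots,R_m)$ if and only if $y=\sum_{i\in I}\lambda_iy_i$ for some
points $y_i\in R_i$ with the following property: if
$v_i\in N_{R_i}^\ominus(y_i)$ and $\sum_{i\in I}v_i=0$, then $v_i=0$ whenever
$y_i\notin\ri R_i$.
\end{proposition}
\begin{proof}
First consider $(y_i)_{i\in I}$ and $J$ such that $y_j\in\ri R_j$ for $j\in J$,
and write $N_i=N_{R_i}(y_i)$. Then $L=\sum_{j\in J}N_j^\ominus$ is a subspace
and $\bigcap_{j\in J}N_j=L^\perp$. Condition \eqref{Q2} says that the convex cone
\[
\menge{(n_i-u)_{i\in I\smallsetminus J}}{n_i\in N_i,\ u\in L^\perp}
\]
is all of $X^{I\smallsetminus J}$, that is, that its polar cone is trivial. The
polar cone consists of the families $(v_i)_{i\in I\smallsetminus J}$ with
$v_i\in N_i^\ominus$ whose sum lies in $L$. Hence \eqref{Q2} is equivalent to
\begin{equation}\label{e:polar}
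(\forall i\in I)\ v_i\in N_i^\ominus\ \text{ and }\ \sum_{i\in I}v_i=0
\quad\Rightarrow\quad(\forall i\in I\smallsetminus J)\ v_i=0.
\end{equation}
``$\Leftarrow$'': Take $J=\{j\in I\mid y_j\in\ri R_j\}$ and use
Fact~\ref{f:near} for \eqref{Q1}.
``$\Rightarrow$'': Let $(y_i)_{i\in I}$ be qualified with the set $J$. By
Fact~\ref{f:near}, we can move each $y_j$, $j\in J$, into $\ri R_j$ without
changing $\sum_{j\in J}\lambda_jy_j$. This preserves \eqref{Q2}, because
$\bigcap_{j\in J}N_j$ is the normal cone of $\sum_{j\in J}\lambda_jR_j$ at that
point. Now use \eqref{e:polar}.
\end{proof}

We say that nonempty convex polyhedra $(C_i)_{i\in I}$ in a Euclidean space are
in \emph{general position} if, for every $u\neq0$ that exposes a nonempty face
of each $C_i$, the subspaces parallel to these $m$ faces form a direct sum.
This holds after almost every choice of orthogonal transformations of the
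individual polyhedra. Indeed, there are finitely many families of faces, and
almost surely the subspaces parallel to each family either form a direct sum or
span $X$. The latter is impossible for faces exposed by one $u\neq 0$.

\begin{proposition}\label{p:poly}
Suppose that $\dim X<\infty$ and that $(R_i)_{i\in I}$ are nearly convex sets
whose closures are polyhedra in general position. Then
$Q(R_1,\ldots,R_m)=\sum_{i\in I}\lambda_iR_i$.
\end{proposition}
\begin{proof}
Let $y=\sum_i\lambda_iy_i$ with $y_i\in R_i$. By \eqref{e:between}, we may assume
that $y\notin\ri\sum_i\lambda_iR_i$. Fact~\ref{f:near} and separation give a
nonzero $u\in\bigcap_iN_{R_i}(y_i)$. If $v_i\in N_{R_i}^\ominus(y_i)$ and
$\sum_iv_i=0$, then $\scal{u}{v_i}=0$ for every $i$. By polyhedrality,
$y_i+tv_i\in\overline{R_i}$ for small $t>0$, so $v_i$ is parallel to the face of
$\overline{R_i}$ exposed by $u$. Thus every $v_i$ is $0$, and
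Proposition~\ref{p:test} applies.
\end{proof}

Two more tools concerning sets will be needed. The second one is obtained by a
classical gliding hump argument.

\begin{fact}[R{\aa}dstr\"om]\label{f:Rad}
{\rm(See \cite{Rad}.)}
If $D+E\subseteq C+E$, where $C$ is closed and convex and $E$ is nonempty and
bounded, then $D\subseteq C$.
\end{fact}

\begin{lemma}\label{l:hump}
Let $K\subseteq X$ be closed and convex, with $0\in K\smallsetminus\ri K$. Then
there is a sequence $(u_n)_{n\geq1}$ in $X$ such that $\sigma_K(u_n)\leq4^{-n}$
and such that the function
$\xi=\sum_{n\geq1}\scal{u_n}{\cdot}\colon K\to\left[-\infty,+\infty\right[$
satisfies
\begin{equation}\label{e:steep}
\inf_{v\in K\smallsetminus\{0\}}\xi(v)/\|v\|=-\infty.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $X$ is the closed linear span of $K$. If $N_K(0)$ contains
some $u\neq0$, then $\scal{u}{v}<0$ for some $v\in K$, and $u_n\equiv u$ works.

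Otherwise, the cone generated by $K$ is dense. Let $\varepsilon,\rho>0$. There
are points outside $K$ arbitrarily close to $0$, so separation gives a unit
vector $e$ with $\sigma_K(e)\leq\varepsilon/(2\rho)$. By density, some $v\in K$
satisfies $\scal{e}{v}<-\|v\|/2$. For $u=2\rho e$ we obtain
\[
\sigma_K(u)\leq\varepsilon\quad\text{and}\quad\scal{u}{v}<-\rho\|v\|;
\]
in particular, $v\neq0$. Choose such pairs $(u_n,v_n)$ recursively, using
\[
\varepsilon_n=4^{-n}\min\{1,\|v_1\|,\ldots,\|v_{n-1}\|\},\qquad
\rho_n=n+1+\|u_1+\cdots+u_{n-1}\|.
\]
Then $\sum_{k>n}\scal{u_k}{v_n}\leq\|v_n\|$, and therefore
$\xi(v_n)\leq-n\|v_n\|$.
\end{proof}

\section{Flat Convex Functions}
\label{s:flat}

In this section we destroy Lagrange multipliers while keeping the domains of
the subdifferentials unchanged. Let $\Gamma_0$ be the set of proper lower
semicontinuous convex functions on $X$. The following standard criterion comes
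from the sum rule for $f+\kappa\|\cdot-z\|$.

\begin{fact}\label{f:calm}
Let $f\in\Gamma_0$ and $z\in\dom f$. Then $\partial f(z)\neq\emp$ if and only
if $f\geq f(z)-\kappa\|\cdot-z\|$ for some $\kappa\geq0$.
\end{fact}

\begin{definition}[flat function]
A function $f\in\Gamma_0$ is \emph{flat} if $f(0)=0$, $f\geq\|\cdot\|^2$, and
$f(tz)\leq t^2f(z)$ for all $z\in X$ and $t\in\left]0,1\right]$.
\end{definition}

Let $f$ be flat. Its level set $\{f\leq1\}$ is convex and weakly compact, and it
contains $w/(1+f(w))$ for every $w\in\dom f$. Since
$0\leq f(tz)/t\leq tf(z)$, we also have
\begin{equation}\label{e:flat}
\partial f(0)=N_{\dom f}(0).
\end{equation}

\begin{lemma}[squaring]\label{l:square}
Let $g\in\Gamma_0$ satisfy $g\geq g(0)=0$. Then $f=(g+\|\cdot\|)^2$ is flat,
$\dom f=\dom g$, and $\dom\partial f=\dom\partial g$.
\end{lemma}
\begin{proof}
Set $p=g+\|\cdot\|$, so that $\dom\partial p=\dom\partial g$. Convexity gives
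$p(tz)\leq tp(z)$ for $t\in\left]0,1\right]$; hence $f$ is flat. Both $f$ and $p$
are subdifferentiable at $0$. If $0\neq z\in\dom p$ and $p(w)\leq p(z)$, then
$p(z)>0$ and
\[
p(z)\big(p(z)-p(w)\big)\leq f(z)-f(w)\leq2p(z)\big(p(z)-p(w)\big).
\]
By Fact~\ref{f:calm}, $\partial f(z)\neq\emp$ if and only if
$\partial p(z)\neq\emp$.
\end{proof}

The next lemma is the central construction. Its coefficients are chosen so that
the supremum is locally a finite maximum at every point except the origin.

\begin{lemma}[bending]\label{l:bend}
Let $f$ be flat, let $b\in X$, and let $(u_n)_{n\geq1}$ satisfy
$\sigma_{\{f\leq1\}}(u_n)\leq4^{-n}$. Put $s_n=u_1+\cdots+u_n$ and
$h=\sup_{n\geq0}\ell_n$, where
\[
\ell_0=f+\scal{b}{\cdot}\quad\text{and}\quad
\ell_n=(1+2^{-n})f+\scal{s_n}{\cdot}-4^{-n}\quad(n\geq1).
\]
Then $h$ has these properties.
\begin{enumerate}
\item\label{b1} $h\in\Gamma_0$, $h(0)=0$, and $\dom h=\dom f$.
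\item\label{b2} $\dom\partial h=\dom\partial f$.
\item\label{b3} If $x\in\partial h(0)$ and $v\in\dom f$, then
$\scal{x}{v}\leq\max\{\scal{b}{v},\lim_n\scal{s_n}{v}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypothesis implies that
\begin{equation}\label{e:un}
(\forall w\in\dom f)\quad\scal{u_n}{w}\leq4^{-n}\big(1+f(w)\big).
\end{equation}
Hence, for $w\in\dom f$, the sequence $(\scal{s_n}{w})_{n\geq1}$ is bounded
above and has a limit in $\left[-\infty,+\infty\right[$. This yields \ref{b1}.

\ref{b2}: We have $0\in\partial f(0)$ and $b\in\partial h(0)$, so let
$0\neq z\in\dom f$. By \eqref{e:un}, on $\dom f$ and for $n\geq1$,
\[
\ell_{n+1}-\ell_n\leq-(2^{-n-1}-4^{-n-1})f+4^{-n}
\leq-2^{-n-2}\big(f-2^{2-n}\big).
\]
Choose $k\geq1$ with $f(z)>2^{2-k}$. On the open neighbourhood $\{f>2^{2-k}\}$
of $z$, the function $h$ coincides with $\tilde h=\max_{0\leq n\leq k}\ell_n$.
Thus $\partial h(z)=\partial\tilde h(z)$.

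If $\partial f(z)\neq\emp$, pick $n\leq k$ with $\ell_n(z)=\tilde h(z)$; then
$\emp\neq\partial\ell_n(z)\subseteq\partial\tilde h(z)$. Conversely, let
$x\in\partial\tilde h(z)$ and $\beta=\max\{\|b\|,\|s_1\|,\ldots,\|s_k\|\}$. The
coefficient of $f$ in each $\ell_n$ is at least $1$. Hence $f(w)\leq f(z)$
implies
\[
\scal{x}{w-z}\leq\tilde h(w)-\tilde h(z)\leq f(w)-f(z)+\beta\|w-z\|.
\]
Fact~\ref{f:calm}, with $\kappa=\beta+\|x\|$, shows that
$\partial f(z)\neq\emp$.

\ref{b3}: For $t\in\left]0,1\right]$, flatness gives
\[
\scal{x}{v}\leq\frac{h(tv)}{t}\leq2tf(v)+
\max\Big\{\scal{b}{v},\ \sup_{n\geq1}\big(\scal{s_n}{v}-4^{-n}/t\big)\Big\}.
\]
Fix $k$ and let $t\downarrow0$. The terms with $n<k$ tend to $-\infty$, so
$\scal{x}{v}\leq\max\{\scal{b}{v},\sup_{n\geq k}\scal{s_n}{v}\}$. Now let
$k\to\infty$.
\end{proof}

Combining the bending lemma with Lemma~\ref{l:hump} leads to an alternative.

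\begin{theorem}[loss of multipliers]\label{t:alt}
Let $(f_i)_{i\in I}$ be flat and set $K_i=\{f_i\leq1\}$. Then at least one of
the following is true.
\begin{enumerate}
\item\label{a1} There is $J\subseteq I$ such that
$0\in\ri\sum_{j\in J}\lambda_jK_j$ and
$\bigcap_{i\in I}(a_i+N_{\dom f_i}(0))\neq\emp$ for every $(a_i)_{i\in I}\in X^m$
that vanishes on $J$.
\item\label{a2} There are $h_i\in\Gamma_0$ with $h_i(0)=0$ and
$\dom\partial h_i=\dom\partial f_i$ such that
$\bigcap_{i\in I}\partial h_i(0)=\emp$, although
\begin{equation}\label{e:min}
\sum_{i\in I}\lambda_iz_i=0\quad\Rightarrow\quad
\sum_{i\in I}\lambda_ih_i(z_i)\geq0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The set
\[
G=\Big\{(z_i)_{i\in I}\in\prod_{i\in I}\dom f_i~\Big|~
\sum_{i\in I}\lambda_iz_i=0\Big\}
\]
is convex and contains the origin. Choose $q\in G$ with the largest number of
nonzero components, and let $J=\{j\in I\mid q_j\neq0\}$. Every $z\in G$ vanishes
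outside $J$; otherwise $(1-t)q+tz$ would have more nonzero components than $q$
for small $t>0$. Suppose that this $J$ does not satisfy \ref{a1}. We construct
functions as in \ref{a2} with $\dom h_i=\dom f_i$, so that \eqref{e:min} only has
to be checked on $G$.

\emph{Case 1:} $\bigcap_i(a_i+N_{\dom f_i}(0))=\emp$ for some $(a_i)_{i\in I}$
that vanishes on $J$. Put $h_i=f_i+\scal{a_i}{\cdot}$. Then
$\bigcap_i\partial h_i(0)=\emp$ by \eqref{e:flat}. Moreover, \eqref{e:min} holds
because $\scal{a_i}{z_i}=0$ for all $z\in G$ and $i\in I$.

\emph{Case 2:} $0\notin\ri K$, where $K=\sum_{j\in J}\lambda_jK_j$. Then
$J\neq\emp$, and $K$ is convex and weakly compact. Take $(u_n)_{n\geq1}$ from
Lemma~\ref{l:hump} and multiply it by $\min_i\lambda_i$. This preserves
\eqref{e:steep} and, since $\lambda_jK_j\subseteq K$, gives
$\sigma_{K_j}(u_n)\leq4^{-n}$ for $j\in J$. The function
$\xi=\sum_n\scal{u_n}{\cdot}$ is additive and positively homogeneous, with values
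in $\left[-\infty,+\infty\right[$, on the convex cone generated by $K$. This cone
contains $\dom f_j$ for $j\in J$. In particular,
\begin{equation}\label{e:xiq}
\sum_{j\in J}\lambda_j\xi(q_j)=\xi(0)=0,
\end{equation}
so each $\xi(q_j)$ is finite. As $q_j\neq0$, there is $b_j\in X$ with
$\scal{b_j}{q_j}<\xi(q_j)$. For $j\in J$, let $h_j$ be obtained from $f_j$, $b_j$
and $(u_n)_{n\geq1}$ by Lemma~\ref{l:bend}. For $i\notin J$, let $h_i=f_i$.
If $z\in G$ and $n\geq1$, then
\[
\sum_{i\in I}\lambda_ih_i(z_i)\geq
\sum_{j\in J}\lambda_j\big(\scal{s_n}{z_j}-4^{-n}\big)\geq-4^{-n}.
\]
This proves \eqref{e:min}.

Assume that $x\in\bigcap_i\partial h_i(0)$. Lemma~\ref{l:bend}\ref{b3} gives
$\scal{x}{q_j}\leq\xi(q_j)$ for $j\in J$. By \eqref{e:xiq} and
$\sum_{j\in J}\lambda_jq_j=0$, all of these are equalities:
\[
(\forall j\in J)\quad\scal{x}{q_j}=\xi(q_j)>\scal{b_j}{q_j}.
\]
Let $j\in J$, $w\in K_j$, and $v=(1-t)q_j+tw$. For small $t>0$ we still have
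$\scal{x}{v}>\scal{b_j}{v}$, so Lemma~\ref{l:bend}\ref{b3} yields
\[
\scal{x}{v}\leq\xi(v)=(1-t)\scal{x}{q_j}+t\xi(w).
\]
Thus $\scal{x}{w}\leq\xi(w)$. By additivity,
$\xi\geq\scal{x}{\cdot}\geq-\|x\|\,\|\cdot\|$ on $K$, which contradicts
\eqref{e:steep}.
\end{proof}

\section{Firmly Nonexpansive Mappings}
\label{s:firm}

A mapping $T\colon X\to X$ is \emph{firmly nonexpansive} if
$\|Tx-Tx'\|^2\leq\scal{x-x'}{Tx-Tx'}$ for all $x,x'\in X$. We write
$J_A=(\Id+A)^{-1}$, and we call $T$ \emph{proximal} if $T=J_{\partial g}$ for
some $g\in\Gamma_0$.

\begin{fact}\label{f:std}
{\rm(See \cite[Chapters~4, 20, 21, 23 and~25]{BC}.)}
\begin{enumerate}
\item The firmly nonexpansive mappings are exactly the resolvents $J_A$ of
maximally monotone operators $A$. They form a convex set. Moreover,
$\ran J_A=\dom A$ and $\Id-J_A=J_{A^{-1}}$.
\item If $M\colon X\to X$ is monotone and continuous, $h\in\Gamma_0$, and
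$\varepsilon>0$, then $M+\partial h$ is maximally monotone and
$M+\varepsilon\Id$ is surjective.
\item If $A$ is maximally monotone and $\varepsilon>0$, then the Yosida
approximation $A^\varepsilon=(\Id-J_{\varepsilon A})/\varepsilon$ is monotone
and continuous, and $A^\varepsilon z\in A(z-\varepsilon A^\varepsilon z)$ for
every $z\in X$.
\end{enumerate}
\end{fact}

This is the result that we improve.

\begin{fact}[Bauschke--Moffat--Wang]\label{f:BMW}
{\rm(See \cite[Theorem~4.5]{BMW}.)}
Suppose that $\dim X<\infty$ and that $(T_i)_{i\in I}$ are firmly nonexpansive.
Then $\ran\sum_i\lambda_iT_i$ and $\sum_i\lambda_i\ran T_i$ are nearly convex
sets with the same closure and the same relative interior.
\end{fact}

\begin{remark}
Fact~\ref{f:BMW} rests on the theorem of Br\'ezis and Haraux \cite{BH}, further
versions of which are due to Pennanen \cite{Pen} and B\`ui \cite{Bui}. Its
consequence for asymptotic regularity was carried to Hilbert space by Bauschke,
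Mart\'{\i}n-M\'arquez, Moffat and Wang \cite{BMMW}. For the equality of closures
in Hilbert space, see Bauschke and Moursi \cite[Theorem~5.1]{BM}. These results
concern closures and (relative) interiors; examples in which the
Br\'ezis--Haraux inclusion is strict appear in \cite{BHM}. In the related sum
rules, interiority can be dropped if more is known about the operators
themselves, such as a closedness condition \cite{BGW} or piecewise
polyhedrality \cite{LRS}. The condition in Theorem~\ref{t:main} involves only
the ranges.
\end{remark}

The next lemma is a form of the Br\'ezis--Haraux theorem, and its proof is their
argument. We include it because we need the slightly larger set $E$.

\begin{lemma}\label{l:BH}
Let $(T_i)_{i\in I}$ be firmly nonexpansive, let $\emp\neq J\subseteq I$, and set
\[
T_J=\sum_{j\in J}\lambda_jT_j,\qquad
E=\bigcup_{k\geq1}\sum_{j\in J}\lambda_j\cconv T_j(k\BB).
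\]
Then
\[
\ri E\subseteq\ran T_J\subseteq\sum_{j\in J}\lambda_j\ran T_j
\subseteq E\subseteq\overline{\ran T_J}.
\]
Consequently, $\ri\sum_{j\in J}\lambda_j\ran T_j\subseteq\ran T_J$, and
$\overline{\ran T_J}$ is convex.
\end{lemma}
\begin{proof}
The two middle inclusions are clear. For $x\in X$ and $a\in k\BB$,
\[
\scal{x}{T_ja-T_jx}\leq\scal{a}{T_ja-T_jx}-\|T_ja-T_jx\|^2\leq k^2/4.
\]
Hence $c(w)=\sup_{x\in X}\scal{x}{w-T_Jx}$ is finite for every $w\in E$. Let
$y\in E$. By Fact~\ref{f:std}, $T_J$ is firmly nonexpansive and there are points
$x_n$ with $x_n/n+T_Jx_n=y$. Then
\begin{equation}\label{e:BH}
(\forall w\in E)\quad\|x_n\|^2/n+\scal{x_n}{w-y}\leq c(w).
\end{equation}
Taking $w=y$ shows that $x_n/n\to0$, so $T_Jx_n\to y$.

Now let $y\in\ri E$. The points $x_n=n(y-T_Jx_n)$ lie in the closed linear span
of $E-y$, in which $E-y$ is a neighbourhood of $0$. By \eqref{e:BH} and the
uniform boundedness principle, they are bounded. Along a subsequence,
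$x_n\rightharpoonup x$ and
$\|T_Jx_n-T_Jx\|^2\leq\scal{x_n-x}{T_Jx_n-T_Jx}\to0$. Thus $T_Jx=y$.

The last two assertions follow because $E$ is convex and has the same closure
as $\sum_{j\in J}\lambda_j\ran T_j$ and $\ran T_J$.
\end{proof}

We now attach a flat function to an arbitrary firmly nonexpansive mapping.

\begin{lemma}\label{l:adapt}
Let $T$ be firmly nonexpansive with $T0=0$, and set $C_k=\cconv T(k\BB)$. Then
there is a flat function $f$ such that
\begin{equation}\label{e:adapt1}
\ran T\subseteq\dom\partial f\subseteq\dom f\subseteq\overline{\ran T}
\end{equation}
and
\begin{equation}\label{e:adapt2}
(\forall k\geq1)\quad d_{C_{k+1}}\leq1/k\ \text{ on }\{f\leq1\}.
\end{equation}
If $T$ is proximal or has closed range, then one can achieve
$\dom\partial f=\ran T$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{l:square} to a suitable $g$. In general, take
$g=\sum_{n\geq1}d_{C_n}$. Then $g\in\Gamma_0$ and $g\geq g(0)=0$. The sets $C_k$
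increase, so $kd_{C_k}\leq g$. This gives \eqref{e:adapt2}. It also gives
$\dom g\subseteq\overline{\ran T}$, because $C_k\subseteq\overline{\ran T}$ by
Lemma~\ref{l:BH} with $m=1$. If $z\in C_k$, then the Lipschitz function
$\sum_{n\leq k}d_{C_n}$ minorizes $g$ and agrees with it at $z$; hence
$\partial g(z)\neq\emp$. This proves \eqref{e:adapt1} and settles the case of a
closed range.

If $T$ is proximal, take instead $g$ with $T=J_{\partial g}$. Since $T0=0$, we
can normalize so that $g\geq g(0)=0$. Then $\dom\partial g=\ran T$. For
$w\in\dom g$, put $z=J_{k^{-2}\partial g}w$. We have $\|z\|\leq\|w\|$ and
$k^2(w-z)\in\partial g(z)$. Hence
\[
k^2\|w-z\|^2\leq g(w)\quad\text{and}\quad z=T\big(z+k^2(w-z)\big).
\]
Letting $k\to\infty$ shows that $w\in\overline{\ran T}$. If $g(w)+\|w\|\leq1$,
then $\|w-z\|\leq1/k$ and $z\in T((k+1)\BB)$, which gives \eqref{e:adapt2}.
\end{proof}

\begin{lemma}\label{l:approx}
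Let $A$ be maximally monotone, and let $h\in\Gamma_0$ satisfy
$\dom A\subseteq\dom\partial h$. Then
$S_\varepsilon=J_{A^\varepsilon+\varepsilon\partial h}$ is firmly nonexpansive
with range $\dom\partial h$, and $S_\varepsilon\to J_A$ pointwise as
$\varepsilon\downarrow0$.
\end{lemma}
\begin{proof}
In view of Fact~\ref{f:std}, only the convergence needs proof. Fix $x\in X$, set
$w=J_Ax$ and $w^*=x-w\in Aw$, and pick $u\in\partial h(w)$. Write
$z=S_\varepsilon x$ and $z^*=A^\varepsilon z$. Since
$z^*\in A(z-\varepsilon z^*)$, the monotonicity of $A$ gives
\[
\scal{w^*-z^*}{z-w}\leq\varepsilon\scal{w^*-z^*}{z^*}\leq\varepsilon\|w^*\|^2/4.
\]
Since $x-z-z^*\in\varepsilon\partial h(z)$, the monotonicity of $\partial h$
gives
\[
\|z-w\|^2\leq\scal{w^*-z^*-\varepsilon u}{z-w}
\leq\varepsilon\|w^*\|^2/4+\varepsilon\|u\|\,\|z-w\|.
\]
Therefore $z\to w$.
\end{proof}

\begin{definition}[stable range]
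Let $(T_i)_{i\in I}$ be firmly nonexpansive. A family $(S_i)_{i\in I}$ of firmly
nonexpansive mappings is \emph{admissible} if
\[
(\forall i\in I)\quad\ran T_i\subseteq\ran S_i\subseteq\overline{\ran T_i}.
\]
A point $y$ is in the \emph{stable range} of $(T_i)_{i\in I}$ if, for every
sequence of admissible families $(S_{i,n})_{i\in I}$ with $S_{i,n}\to T_i$
pointwise, we have $y\in\ran\sum_{i\in I}\lambda_iS_{i,n}$ for all large $n$.
\end{definition}

The following theorem is the main result of the paper.

\begin{theorem}[stable range of an average]\label{t:main}
Let $(T_i)_{i\in I}$ be firmly nonexpansive mappings on $X$, set $R_i=\ran T_i$
and $T=\sum_{i\in I}\lambda_iT_i$, and let $y\in X$. These statements are
equivalent.
\begin{enumerate}
\item\label{m1} $y\in Q(R_1,\ldots,R_m)$.
\item\label{m2} $y\in\ran\sum_{i\in I}\lambda_iS_i$ for every admissible family
$(S_i)_{i\in I}$.
\item\label{m3} $y$ is in the stable range of $(T_i)_{i\in I}$.
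\item\label{m4} $y\in\ran T$, and $(T_ix)_{i\in I}$ is qualified whenever $Tx=y$.
\end{enumerate}
In particular,
\begin{equation}\label{e:main}
\ri\sum_{i\in I}\lambda_iR_i\subseteq Q(R_1,\ldots,R_m)\subseteq\ran T
\subseteq\sum_{i\in I}\lambda_iR_i\subseteq\overline{\ran T}.
\end{equation}
The equivalences remain true if admissible families are also required to
satisfy $\ran S_i=R_i$ whenever $T_i$ is proximal or $R_i$ is closed.
\end{theorem}
\begin{proof}
``\ref{m1}$\Rightarrow$\ref{m2}'': By \eqref{e:mono}, it suffices to treat
$S_i=T_i$. We use the well-known fact that a firmly nonexpansive $S$ satisfies
\begin{equation}\label{e:normal}
u\in N_{\ran S}(Sx)\quad\Rightarrow\quad S(x+u)=Sx;
\end{equation}
indeed, $\|S(x+u)-Sx\|^2\leq\scal{u}{S(x+u)-Sx}\leq0$.

Let $y=\sum_i\lambda_iy_i$, where $(y_i)_{i\in I}$ is qualified with the set $J$.
By \eqref{Q1} and Lemma~\ref{l:BH}, there is $x_0$ with
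$T_Jx_0=\sum_{j\in J}\lambda_jy_j$. (If $J=\emp$, then $T_J=0$ and $x_0$ is
arbitrary.) For $i\notin J$, pick $x_i$ with $T_ix_i=y_i$. By \eqref{Q2}, there
is $u\in X$ such that
\[
u\in N_{R_j}(y_j)\quad(j\in J),\qquad
x_0+u-x_i\in N_{R_i}(y_i)\quad(i\notin J).
\]
The first group of inclusions gives $u\in N_{\ran T_J}(T_Jx_0)$. By
\eqref{e:normal}, $T_J(x_0+u)=T_Jx_0$, and $T_i(x_0+u)=y_i$ for $i\notin J$.
Thus $T(x_0+u)=y$.

``\ref{m2}$\Rightarrow$\ref{m3}'' and ``\ref{m4}$\Rightarrow$\ref{m1}'': These are
immediate.

``\ref{m3}$\Rightarrow$\ref{m4}'': The constant sequence shows that
$y\in\ran T$. Let $Tx=y$. After replacing each $T_i$ by $T_i(x+\cdot)-T_ix$, we
may assume that $x=y=0$ and $T_i0=0$. Let $f_i$ be the flat function that
Lemma~\ref{l:adapt} attaches to $T_i$.

\emph{Step 1: alternative \ref{a2} of Theorem~\ref{t:alt} is impossible.}
Assume that it holds with functions $h_i$. Write $T_i=J_{A_i}$ and set
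\[
S_{i,\varepsilon}=J_{A_i^\varepsilon+\varepsilon\partial h_i}.
\]
By \eqref{e:adapt1} and Lemma~\ref{l:approx}, these mappings have ranges
$\dom\partial f_i$, form admissible families, and converge pointwise to $T_i$.
By \ref{m3}, there are $\varepsilon>0$ and $x'\in X$ such that the points
$z_i=S_{i,\varepsilon}x'$ satisfy $\sum_i\lambda_iz_i=0$. We have
\begin{equation}\label{e:sub}
x'-z_i-A_i^\varepsilon z_i\in\varepsilon\partial h_i(z_i).
\end{equation}
Since $0\in A_i0$, we have $A_i^\varepsilon0=0$ and hence
$\scal{A_i^\varepsilon z_i}{z_i}\geq0$. Testing \eqref{e:sub} at the origin
therefore gives
\[
\varepsilon h_i(z_i)+\|z_i\|^2\leq\scal{x'}{z_i}.
\]
Multiply by $\lambda_i$, add, and use \eqref{e:min}. It follows that every $z_i$
is $0$. Then \eqref{e:sub} says that $x'/\varepsilon\in\bigcap_i\partial h_i(0)$,
a contradiction.

\emph{Step 2: $(0,\ldots,0)$ is qualified.}
By Step~1, alternative \ref{a1} of Theorem~\ref{t:alt} holds for some $J$. By
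\eqref{e:adapt1}, $N_{\dom f_i}(0)=N_{R_i}(0)$, so \eqref{Q2} holds. It remains
to prove \eqref{Q1} when $J\neq\emp$. Let $L$ be the closed linear span of
$K=\sum_{j\in J}\lambda_j\{f_j\leq1\}$, and put $\BB_L=\BB\cap L$. Note that
$R_j\subseteq\dom f_j\subseteq L$ for $j\in J$. As $0\in\ri K$, there is an
integer $k\geq1$ with $\frac2k\BB_L\subseteq K$. The set
$C=\sum_{j\in J}\lambda_j\cconv T_j((k+1)\BB)$ is a weakly compact convex subset
of $L$, and \eqref{e:adapt2} yields
\[
\tfrac1k\BB_L+\tfrac1k\BB_L\subseteq K\subseteq C+\tfrac1k\BB_L.
\]
By Fact~\ref{f:Rad}, $\frac1k\BB_L\subseteq C\subseteq E\subseteq L$, with $E$ as
in Lemma~\ref{l:BH}. That lemma now gives
\[
\tfrac1{2k}\BB_L\subseteq\ri E\subseteq\sum_{j\in J}\lambda_jR_j\subseteq L,
\]
which is \eqref{Q1}.

Finally, \eqref{e:main} follows from \eqref{e:between},
``\ref{m1}$\Rightarrow$\ref{m2}'', and Lemma~\ref{l:BH}. If $T_i$ is proximal or
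$R_i$ is closed, then we choose $f_i$ with $\dom\partial f_i=R_i$, so that the
mappings $S_{i,\varepsilon}$ in Step~1 have range $R_i$. This proves the last
assertion.
\end{proof}

\begin{remark}
The chain \eqref{e:main} contains the near equality of Fact~\ref{f:BMW}, and
both of its bounds on $\ran T$ are optimal. By \ref{m2}, $Q(R_1,\ldots,R_m)$ is
the intersection of the ranges of all admissible averages. Among families with
the ranges $R_i$, every point $\sum_i\lambda_iT_ix_i$ of the outer bound is
attained, namely by $S_i=T_i(x_i+\cdot)$ at $0$. If $T_i$ is neither proximal nor
of closed range, then our perturbation may enlarge $R_i$ within
$\overline{R_i}$; we do not claim that this can always be avoided.
\end{remark}

\begin{corollary}[equality]\label{c:equal}
Suppose that $\dim X<\infty$ and that $(T_i)_{i\in I}$ are firmly nonexpansive
mappings for which the sets $\overline{\ran T_i}$ are polyhedra in general
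position. Then
\[
\ran\sum_{i\in I}\lambda_iT_i=\sum_{i\in I}\lambda_i\ran T_i.
\]
\end{corollary}
\begin{proof}
Each $\ran T_i$ is nearly convex by Fact~\ref{f:BMW} with $m=1$. Combine
Proposition~\ref{p:poly} with \eqref{e:main}.
\end{proof}

The mappings in Corollary~\ref{c:equal} need not be piecewise affine, and their
ranges need not be closed or convex. At the other extreme from general position
are mappings with a common range.

\begin{example}[common range]\label{ex:common}
Let $m\geq2$ and let $C$ be nonempty, closed and convex. If every $T_i$ is
firmly nonexpansive with range $C$, then the stable range is
\[
\ri C\cup\menge{y\in C}{N_C(y)-N_C(y)=X}.
\]
\end{example}
\begin{proof}
Applying Theorem~\ref{t:main} to $m$ copies of the projector onto $C$ shows that
$y\in C$ belongs to $Q(C,\ldots,C)$ if and only if $(y,\ldots,y)$ is qualified.
For $J\neq\emp$, \eqref{Q1} means that $y\in\ri C$. For $J=\emp$, \eqref{Q2} means
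that any $m$ translates of $N=N_C(y)$ meet. This implies $N-N=X$. Conversely, if
$a_i=n_i-n_i'$ with $n_i,n_i'\in N$, then
$\sum_{k\in I}n_k\in\bigcap_{i\in I}(a_i+N)$.
\end{proof}

\begin{remark}
Let $m=2$.
\begin{enumerate}
\item In $\RR^2$, suppose that $\ran T_1=[-1,1]^2$. If $\ran T_2$ is the closed
$\ell^1$ unit ball, then Corollary~\ref{c:equal} shows that the range of the
average is the whole closed octagon $\lambda_1\ran T_1+\lambda_2\ran T_2$. If
instead $\ran T_2=[-1,1]^2$, then the stable range is the open square together
with its four vertices. Every other boundary point is missed by the average of
some pair of firmly nonexpansive mappings onto the closed square. So general
position cannot be omitted from Corollary~\ref{c:equal}.
\item In $L^2[0,1]$, let both ranges be $C=\{z\mid|z|\leq1\text{ a.e.}\}$. Then
$\ri C=\emp$, so near equality identifies no point of the range of the average.
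By Example~\ref{ex:common}, the stable range is $\{z\mid|z|=1\text{ a.e.}\}$.
\end{enumerate}
\end{remark}

An average of firmly nonexpansive mappings with fixed points is asymptotically
regular \cite{BMW,BMMW}, but it may have no fixed point
\cite[Remark~4.12]{BMW}. Theorem~\ref{t:main} tells us when fixed points exist
stably.

\begin{theorem}[fixed points of the average]
Let $(T_i)_{i\in I}$ be firmly nonexpansive and set $D_i=\ran(\Id-T_i)$.
\begin{enumerate}
\item If $0\in Q(D_1,\ldots,D_m)$, then $\Fix\sum_i\lambda_iT_i\neq\emp$.
\item Otherwise, there are firmly nonexpansive mappings $S_{i,n}$ with
$S_{i,n}\to T_i$ pointwise and
$D_i\subseteq\ran(\Id-S_{i,n})\subseteq\overline{D_i}$, such that
$\Fix\sum_i\lambda_iS_{i,n}=\emp$ for every $n$.
\end{enumerate}
The same is true with ``nonexpansive'' in place of ``firmly nonexpansive''
throughout.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:main} with $y=0$ to $(\Id-T_i)_{i\in I}$, passing to a
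subsequence for the second item. In the nonexpansive case, use the firmly
nonexpansive mappings $\frac12(\Id-T_i)$.
\end{proof}

Our last result sharpens \cite[Corollary~4.14]{BMW}.

\begin{corollary}[resolvent average]
Let $(A_i)_{i\in I}$ be maximally monotone, and define $A$ by
$J_A=\sum_{i\in I}\lambda_iJ_{A_i}$. Then
\begin{align*}
Q(\dom A_1,\ldots,\dom A_m)&\subseteq\dom A\subseteq
\sum_{i\in I}\lambda_i\dom A_i,\\
Q(\ran A_1,\ldots,\ran A_m)&\subseteq\ran A\subseteq
\sum_{i\in I}\lambda_i\ran A_i.
\end{align*}
If $\dim X<\infty$ and the closures of the domains (respectively, ranges) are
polyhedra in general position, then equality holds throughout the first
(respectively, second) line.
\end{corollary}
\begin{proof}
Apply \eqref{e:main} and Proposition~\ref{p:poly} to $(J_{A_i})_{i\in I}$ and to
$(\Id-J_{A_i})_{i\in I}$, and use Fact~\ref{f:std}.
\end{proof}

\begin{thebibliography}{99}\small

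\bibitem{AB} H.~Attouch and H.~Br\'ezis, Duality for the sum of convex functions
in general Banach spaces, in \emph{Aspects of Mathematics and its Applications},
North-Holland, 1986, 125--133.

\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BHM} H.H.~Bauschke, W.L.~Hare, and W.M.~Moursi, On the range of the
Douglas--Rachford operator, \emph{Math. Oper. Res.} 41 (2016), 884--897.

\bibitem{BMMW} H.H.~Bauschke, V.~Mart\'{\i}n-M\'arquez, S.M.~Moffat, and X.~Wang,
Compositions and convex combinations of asymptotically regular firmly
nonexpansive mappings are also asymptotically regular, \emph{Fixed Point Theory
Appl.} 2012:53.

\bibitem{BMW} H.H.~Bauschke, S.M.~Moffat, and X.~Wang, Near equality, near
convexity, sums of maximally monotone operators, and averages of firmly
nonexpansive mappings, \emph{Math. Program.} 139 (2013), 55--70. Numbering as in
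arXiv:1105.0029.

\bibitem{BM} H.H.~Bauschke and W.M.~Moursi, On the minimal displacement vector of
compositions and convex combinations of nonexpansive mappings, \emph{Found.
Comput. Math.} 20 (2020), 1653--1666. Numbering as in arXiv:1809.01196.

\bibitem{BGW} R.I.~Bo\c{t}, S.-M.~Grad, and G.~Wanka, Weaker constraint
qualifications in maximal monotonicity, \emph{Numer. Funct. Anal. Optim.} 28
(2007), 27--41.

\bibitem{BH} H.~Br\'ezis and A.~Haraux, Image d'une somme d'op\'erateurs monotones
et applications, \emph{Israel J. Math.} 23 (1976), 165--186.

\bibitem{Bui} M.N.~B\`ui, On a lemma by Br\'ezis and Haraux, arXiv:2501.11662.

\bibitem{LRS} X.~Li, R.T.~Rockafellar, and D.~Sun, Maximal monotonicity of
piecewise polyhedral mappings, arXiv:2607.07358.

\bibitem{Pen} T.~Pennanen, On the range of monotone composite mappings,
\emph{J. Nonlinear Convex Anal.} 2 (2001), 193--202.

\bibitem{Rad} H.~R{\aa}dstr\"om, An embedding theorem for spaces of convex sets,
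\emph{Proc. Amer. Math. Soc.} 3 (1952), 165--169.

\end{thebibliography}

\end{document}
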